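\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\co}{\!:\!}
\newcommand{\coneC}{\overline{\Gamma^*_{\mathcal M}}(C_3^{\rm C})}
\newcommand{\coneQ}{\overline{\Gamma^*_{\mathcal M}}(C_3^{\rm Q})}
\newcommand{\shanC}{\Gamma_{\mathcal M}(C_3^{\rm C})}

\title{A short proof of the non-Shannon inequalities\\ for the triangle causal structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the triangle causal structure, three observed variables are linked
in pairs by independent unobserved causes. Weilenmann and Colbeck
showed that their entropies obey three infinite families of linear
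inequalities, and that the Shannon approximation to the corresponding
entropy cone is not tight. Their derivation imports two sequences of
non-Shannon inequalities due to Mat\'u\v{s}, as well as constraints
found by variable elimination. We give a short proof that assumes
neither. One symmetric inequality for three variables is applied at
each step of a Markov chain, and the resulting sum telescopes. All
three families follow from this sum. We also show that the entropy
cone is not polyhedral, as Weilenmann and Colbeck conjectured, and
that the first family remains valid when all three causes are quantum.
\end{abstract}

\section{Introduction}

A causal explanation of observed data usually involves systems that
cannot themselves be observed. To test such an explanation, one needs
consequences that refer only to the observed variables. Linear
inequalities between their entropies are convenient for this purpose,
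because they are easy to evaluate and hold for all alphabet sizes.

A standard test case is the triangle, in which each pair of three
observed variables has its own common cause~\cite{Fritz}. The
constraints that the Shannon inequalities impose on it were computed
in~\cite{CLG,CMG}. Weilenmann and Colbeck~\cite{WC} showed that these
are incomplete. Their main analytic result, Proposition~4
of~\cite{WC}, gives three infinite families of further constraints.

The known proof has two layers. The first consists of two sequences of
non-Shannon inequalities of Mat\'u\v{s}~\cite{Matus}, which are
obtained by a simultaneous induction on five-variable inequalities
(see also~\cite{CsirmazRegion,CsirmazRS}). The second removes an
unobserved variable from them, using auxiliary constraints that were
found by projecting the six-variable Shannon cone.

In this paper we replace both layers by a direct argument. The
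observed variables of the triangle obey
\[
I(W\co X)+I(W\co Y)+I(W\co Z)\leq 2I(W\co XYZ)
\]
for every further variable $W$. This is the entropic form of Finner's
inequality~\cite{Finner,Renou}, and it follows from two Shannon
inequalities. Since it is symmetric, it applies unchanged at every
step of the Markov chain that keeps $Y$ fixed and resamples $Z$ and
$X$ in turn. Summing over the steps gives the first family. The other
two come from the same sum, with one of the causes in the role of $W$
or of both $W$ and $Z$. Repeated resampling is a form of
Mat\'u\v{s}'s recursive use of the copy construction of Zhang and
Yeung~\cite{ZY}. The simplification lies in the symmetric inequality,
which turns the recursion into a single telescoping sum, and in a
direct elimination of the unobserved variable.
Appendix~\ref{app:earlier} discusses the relation to earlier work in
more detail.

After fixing notation in Section~\ref{sec:notation}, we give the
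complete proof in Section~\ref{sec:proof}. It uses only the chain rule
and the Shannon inequalities. In Section~\ref{sec:cones} we draw two
consequences for the classical and quantum entropy cones, the first of
which recovers, without computation, that the Shannon approximation is
not tight. We conclude in Section~\ref{sec:conclusion}.

\section{Entropic description of the triangle causal structure}
\label{sec:notation}

\subsection{Entropic quantities}

All random variables are discrete and have finite
entropy.\footnote{Allowing more general causes changes nothing. If the
observed variables have finite alphabets, the causes can be chosen to
have finite alphabets too~\cite{RGW}, and observed variables of finite
entropy are limits of their finite coarse-grainings.} Juxtaposition
denotes a joint variable, $I(S\co S'|T)$ is the conditional mutual
information, and $I(S\co S'\co T):=I(S\co S')-I(S\co S'|T)$ is the
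\emph{interaction information}, which is symmetric in its arguments.
We repeatedly use
\begin{equation}\label{eq:rule}
I(W\co S|T)+I(W\co S'|T)\leq I(W\co SS'|T)+I(S\co S'|T),
\end{equation}
where $T$ may be absent. This is a Shannon inequality, since the two
sides differ by $I(S\co S'|TW)$.

\subsection{The triangle and its entropy cones}

In the classical triangle, $C_3^{\rm C}$, the observed variables $X$,
$Y$, $Z$ and their causes $A$, $B$, $C$ have a joint distribution of
the form $P_AP_BP_CP_{X|BC}P_{Y|AC}P_{Z|AB}$. In particular,
\begin{equation}\label{eq:indep}
I(A\co B)=I(C\co ABZ)=0,\qquad
I(X\co Y|C)=I(X\co Z|B)=I(Y\co Z|A)=0.
\end{equation}
In the quantum triangle, $C_3^{\rm Q}$, the causes are independent
bipartite quantum states, and each observed variable is the outcome of
a measurement on the two subsystems that reach it.

The \emph{entropy vector} of $P_{XYZ}$ lists the entropies of the
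seven non-empty subsets of $\{X,Y,Z\}$. As in~\cite{WC}, the closures
of the sets of achievable entropy vectors are denoted $\coneC$ and
$\coneQ$. The \emph{Shannon approximation} $\shanC\supseteq\coneC$ is
obtained by imposing the Shannon inequalities and the conditional
independences on all six variables and projecting to the observed
ones. It is a polyhedral cone.

\section{Deriving the infinite families by resampling}\label{sec:proof}

The result to be proved is the following.

\begin{prop}[Weilenmann \& Colbeck]\label{prop:main}
Let $s\geq1$ be an integer and let $N=s(s+3)/2$. Every distribution
compatible with $C_3^{\rm C}$ obeys
\begin{align}
&-N\big(H(X)+H(Z)\big)-(s+1)H(Y)+(N+1)\big(H(XY)+H(YZ)\big)\nonumber\\
&\qquad+s(s+2)H(XZ)-(s+1)^2H(XYZ)\geq0,\label{eq:F1}\\[1ex]
&-(N+2)\big(H(X)+H(Y)+H(Z)-H(XY)\big)+(N+1)H(XZ)\nonumber\\
&\qquad+(s+2)H(YZ)-(s+1)H(XYZ)\geq0,\label{eq:F2}\\[1ex]
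&-(N+2)\big(H(X)+H(Z)-H(XY)\big)-(2s+2)H(Y)+(s^2+2)H(XZ)\nonumber\\
&\qquad+(N+1)H(YZ)-(s^2+1)H(XYZ)\geq0,\label{eq:F3}
\end{align}
as well as the inequalities obtained by permuting $X$, $Y$ and $Z$.
\end{prop}

The permuted inequalities follow from the symmetry of the triangle. To
write the statement more compactly we define, for any variable $S$,
\begin{align*}
t&:=I(X\co Y\co Z), & \delta_X&:=H(X)-I(X\co Y)-I(X\co Z),\\
d_S&:=I(X\co Y|S)+I(S\co Y|X), & \delta_Y&:=H(Y)-I(X\co Y)-I(Y\co Z).
\end{align*}
By Table~\ref{tab:coeff}, the
inequalities~\eqref{eq:F1}--\eqref{eq:F3}, with $X$ and $Y$ exchanged
in~\eqref{eq:F2}, are precisely
\begin{align}
(s+1)\,t&\leq I(X\co Z)+\tbinom{s+1}{2}d_Z,\label{eq:G1}\\
(s+1)\,t&\leq \delta_X+\tbinom{s+1}{2}\delta_Y,\label{eq:G2}\\
(s+1)\,t&\leq \delta_X+s\,\delta_Y+\tbinom{s}{2}d_Z.\label{eq:G3}
\end{align}

\begin{table}[ht]
\centering
$\begin{array}{c|ccccccc}
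 &H(X)&H(Y)&H(Z)&H(XY)&H(XZ)&H(YZ)&H(XYZ)\\ \hline
t        & 1& 1& 1&-1&-1&-1& 1\\
I(X\co Z)& 1& 0& 1& 0&-1& 0& 0\\
d_Z      &-1& 0&-1& 1& 2& 1&-2\\
\delta_X &-1&-1&-1& 1& 1& 0& 0\\
\delta_Y &-1&-1&-1& 1& 0& 1& 0
\end{array}$
\caption{Coefficients of the quantities that appear
in~\eqref{eq:G1}--\eqref{eq:G3}.}
\label{tab:coeff}
\end{table}

\subsection{A symmetric inequality for three variables}

In this subsection and the next, the random variables are arbitrary.
We say that a triple $(X,Y,V)$ has \emph{defect at most $\kappa$} if
\begin{equation}\label{eq:finner}
I(W\co X)+I(W\co Y)+I(W\co V)\leq 2I(W\co XYV)+\kappa
\end{equation}
holds for every extension of $P_{XYV}$ by a variable $W$. This
property depends only on the distribution of the triple, and not on
the order of its members.

\begin{lemma}\label{lem:finner}
For any jointly distributed $X$, $Y$, $U$ and $V$, the triple
$(X,Y,V)$ has defect at most $I(X\co Y|U)+I(U\co V)$.
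\end{lemma}

\begin{proof}
No term of the claimed inequality contains both $W$ and $U$, so we may
take them to be independent given $XYV$. Then
$F:=I(W\co XYV)=I(W\co XYUV)$. Two applications of~\eqref{eq:rule}
give
\begin{align*}
I(W\co X)+I(W\co Y)&\leq 2I(W\co U)+I(W\co X|U)+I(W\co Y|U)\\
&\leq F+I(W\co U)+I(X\co Y|U),\\
I(W\co V)&\leq F-I(W\co U)+I(U\co V).
\end{align*}
Their sum is the claim.
\end{proof}

\subsection{Summing along a Markov chain}

\begin{lemma}\label{lem:chain}
If $(X,Y,V)$ has defect at most $\kappa$, then for every $W$ jointly
distributed with $X$ and $Y$ and every integer $s\geq1$,
\begin{equation}\label{eq:chain}
s\big[I(X\co Y\co V)-\kappa\big]\leq
I(W\co X|Y)+s\,d_W+\tbinom{s}{2}d_V.
\end{equation}
\end{lemma}

\begin{proof}
Start from $(W,X,Y)$ and set $V_0=X$. Using fresh randomness each
time, draw $V_{k+1}$ from $P_{V|XY}(\,\cdot\,|V_k,Y)$ if $k$ is even
and from $P_{X|VY}(\,\cdot\,|V_k,Y)$ if $k$ is odd. Then
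$(V_k,Y,V_{k+1})$ is distributed as $(X,Y,V)$ for even $k$ and as
$(V,Y,X)$ for odd $k$, and
\begin{equation}\label{eq:markov}
I(W\co V_{k+1}|V_kY)=0.
\end{equation}
Let $J_k=I(W\co V_kY)$ and $m_k=I(W\co Y|V_k)$, so that
$I(W\co V_k)=J_k-m_k$. By~\eqref{eq:markov} we also have
$I(W\co V_kYV_{k+1})=J_k$. Hence~\eqref{eq:finner}, applied to
$(V_k,Y,V_{k+1})$, reads
\begin{equation}\label{eq:step}
I(W\co Y)-\kappa\leq (J_k-J_{k+1})+(m_k+m_{k+1}).
\end{equation}

The first bracket telescopes, and
$J_0-J_s\leq I(W\co XY)-I(W\co Y)=I(W\co X|Y)$. For the second, the
chain rule gives
\[
m_{k+1}\leq I(V_k\co Y|V_{k+1})+I(W\co Y|V_kV_{k+1})
\leq I(V_k\co Y|V_{k+1})+m_k,
\]
where we used $I(W\co YV_{k+1}|V_k)=m_k$, again
by~\eqref{eq:markov}. The increments $I(V_k\co Y|V_{k+1})$ are
alternately $I(X\co Y|V)$ and $I(V\co Y|X)$, and these add up to
$d_V$. Therefore
\[
m_k+m_{k+1}\leq 2m_0+I(X\co Y|V)+k\,d_V.
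\]
Summing~\eqref{eq:step} over $k=0,\dots,s-1$ now yields
\[
s\big[I(W\co Y)-2m_0-I(X\co Y|V)-\kappa\big]\leq
I(W\co X|Y)+\tbinom{s}{2}d_V.
\]
Finally, $m_0=I(W\co Y|X)$, and expanding $I(WX\co Y)$ in two ways
shows that $I(W\co Y)-2m_0=I(X\co Y)-d_W$. This
gives~\eqref{eq:chain}.
\end{proof}

\subsection{Application to the classical triangle scenario}

When Lemma~\ref{lem:chain} is used with $W=C$, the terms containing
$C$ have to be bounded by observed quantities.

\begin{lemma}\label{lem:elim}
In $C_3^{\rm C}$ we have $d_C\leq\delta_Y$ and
$t+I(C\co X|Y)+d_C\leq\delta_X+\delta_Y$.
\end{lemma}

\begin{proof}
Since $I(X\co Y|C)=0$, we have $d_C=I(Y\co C)-I(X\co Y)$ and
$I(C\co X|Y)=I(X\co C)-I(X\co Y)$. With $\sigma:=I(X\co Z)+I(Y\co Z)$,
the two claims thus become
\[
H(Y|C)\geq I(Y\co Z)\qquad\text{and}\qquad H(X|C)+H(Y|C)\geq\sigma+t.
\]
As $Z$ is independent of $C$, we have
$H(Y|C)\geq I(Y\co Z|C)\geq I(Y\co Z)$, which is the first. For the
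second, \eqref{eq:rule} and~\eqref{eq:indep} give
\begin{align*}
I(XY\co Z|C)&\geq I(X\co Z|C)+I(Y\co Z|C)\geq\sigma,\\
I(XY\co AB)&\geq I(X\co B)+I(Y\co A)\geq\sigma,
\end{align*}
the last step being data processing. Using $I(C\co AB|Z)=0$ and
$I(XY\co Z)=\sigma-t$, we obtain
\[
I(XY\co AB|CZ)\geq I(XY\co AB|Z)\geq I(XY\co AB)-I(XY\co Z)\geq t.
\]
Hence
$H(X|C)+H(Y|C)\geq I(XY\co ABZ|C)=I(XY\co Z|C)+I(XY\co AB|CZ)\geq\sigma+t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Apply Lemmas~\ref{lem:finner} and~\ref{lem:chain} with $(U,V)=(C,Z)$
or $(U,V)=(Z,C)$. In both cases
\[
I(X\co Y\co V)-\kappa=I(X\co Y)-I(X\co Y|Z)-I(X\co Y|C)-I(Z\co C)=t.
\]
Thus, for $V\in\{Z,C\}$ and any $W$,
\begin{equation}\label{eq:master}
(s+1)\,t\leq t+I(W\co X|Y)+s\,d_W+\tbinom{s}{2}d_V.
\end{equation}
For $W=V=Z$ this is~\eqref{eq:G1}, because $t+I(Z\co X|Y)=I(X\co Z)$.
For $W=C$ we write $s\,d_C=d_C+(s-1)d_C$ and use Lemma~\ref{lem:elim}
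to get
\[
(s+1)\,t\leq\delta_X+s\,\delta_Y+\tbinom{s}{2}d_V.
\]
Taking $V=Z$ gives~\eqref{eq:G3}. Taking $V=C$ and using
$d_C\leq\delta_Y$ gives~\eqref{eq:G2}.
\end{proof}

\section{Consequences for the classical and quantum entropy cones}
\label{sec:cones}

The two results of this section are not needed for
Proposition~\ref{prop:main}. To our knowledge, both are new.

\subsection{Classical triangle scenario}

In~\cite{WC} the Shannon approximation is shown not to be tight by
comparing the new inequalities with its computed description. The
following stronger statement, Conjecture~5 of~\cite{WC}, needs no such
description.

\begin{prop}\label{prop:poly}
The cone $\coneC$ is not polyhedral. In particular,
$\coneC\subsetneq\shanC$.
\end{prop}

The proof, which combines~\eqref{eq:G1} with an example built from
three biased bits, is given in Appendix~\ref{app:poly}.

\subsection{Quantum triangle scenario}

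The derivation of~\eqref{eq:G1} used the causes only to show that
$(X,Y,Z)$ has defect at most $0$. All the resampling was done on the
observed variables, which are classical in $C_3^{\rm Q}$ as well.
Combining this with the quantum Finner inequality of Renou et
al.~\cite{Renou} gives the following (see
Appendix~\ref{app:quantum}).

\begin{prop}\label{prop:quantum}
The inequalities~\eqref{eq:F1} and their permutations hold on $\coneQ$
for all $s\geq1$. Moreover, $\coneQ$ is not a polyhedral cone.
\end{prop}

The case $s=1$ was obtained in~\cite{WC} under the assumption that at
least one cause is classical. Proposition~\ref{prop:quantum} removes
this assumption and shows that the polyhedral outer approximation to
$\coneQ$ from~\cite{CMG} is not tight either.

\section{Conclusions}\label{sec:conclusion}

The three families of~\cite{WC} all follow from the single
bound~\eqref{eq:master}, whose proof explains their coefficients. The
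parameter $s$ counts the steps of a Markov chain, and the quadratic
terms arise from summing an error that grows at most linearly along
it.

The argument also shows where classical causes are needed. The first
family relies only on Finner's inequality, so it cannot distinguish
classical from quantum causes. Our proof of the other two uses the
joint distribution of the causes with the observed variables. Whether
those two families can be violated in $C_3^{\rm Q}$ is left open.

\begin{thebibliography}{99}
\small

\bibitem{Fritz} T.~Fritz, Beyond Bell's theorem: correlation
scenarios, \emph{New J. Phys.} \textbf{14}, 103001 (2012).

\bibitem{CLG} R.~Chaves, L.~Luft and D.~Gross, Causal structures from
entropic information: geometry and novel scenarios, \emph{New J.
Phys.} \textbf{16}, 043001 (2014).

\bibitem{CMG} R.~Chaves, C.~Majenz and D.~Gross, Information-theoretic
implications of quantum causal structures, \emph{Nat. Commun.}
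\textbf{6}, 5766 (2015).

\bibitem{WC} M.~Weilenmann and R.~Colbeck, Non-Shannon inequalities in
the entropy vector approach to causal structures, \emph{Quantum}
\textbf{2}, 57 (2018), arXiv:1605.02078.

\bibitem{Matus} F.~Mat\'u\v{s}, Infinitely many information
inequalities, \emph{Proc. IEEE ISIT}, 41--44 (2007).

\bibitem{CsirmazRegion} L.~Csirmaz, Exploring the entropic region,
arXiv:2509.12439.

\bibitem{CsirmazRS} L.~Csirmaz, From Ruzsa--Szemer\'edi graphs to
non-semialgebraicity of the entropy region, arXiv:2612.21228.

\bibitem{Finner} H.~Finner, A generalization of H\"older's inequality
and some probability inequalities, \emph{Ann. Probab.} \textbf{20},
1893--1901 (1992).

\bibitem{Renou} M.-O.~Renou, Y.~Wang, S.~Boreiri, S.~Beigi, N.~Gisin
and N.~Brunner, Limits on correlations in networks for quantum and
no-signaling resources, \emph{Phys. Rev. Lett.} \textbf{123}, 070403
(2019), arXiv:1901.08287.

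\bibitem{ZY} Z.~Zhang and R.~W.~Yeung, On characterization of entropy
function via information inequalities, \emph{IEEE Trans. Inf. Theory}
\textbf{44}, 1440--1452 (1998).

\bibitem{RGW} D.~Rosset, N.~Gisin and E.~Wolfe, Universal bound on the
cardinality of local hidden variables in networks, arXiv:1709.00707.

\bibitem{KR} T.~Kaced and A.~Romashchenko, Conditional information
inequalities for entropic and almost entropic points, \emph{IEEE
Trans. Inf. Theory} \textbf{59}, 7149--7167 (2013), arXiv:1207.5742.

\bibitem{DFZ} R.~Dougherty, C.~Freiling and K.~Zeger, Non-Shannon
information inequalities in four random variables, arXiv:1104.3602.

\bibitem{MMRV} K.~Makarychev, Y.~Makarychev, A.~Romashchenko and
N.~Vereshchagin, A new class of non-Shannon-type inequalities for
entropies, \emph{Commun. Inf. Syst.} \textbf{2}, 147--166 (2002).

\bibitem{WG} C.~Wang and A.~Gohari, Ribbons from independence
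structure: hypercontractivity, $\Phi$-mutual information, and matrix
$\Phi$-entropy, arXiv:2601.18516.

\bibitem{Cheng} F.~Cheng, R.~W.~Yeung, Y.~Shen, K.~W.~Shum, S.~Yang
and L.~Zhou, The Zhang--Yeung inequality via convexity and optimal
transport, arXiv:2612.41194.

\bibitem{CsirmazStab} L.~Csirmaz, Revisiting the stability of the
Ingleton inequality: a tropicalization-free approach,
arXiv:2607.16773.

\bibitem{MR} R.~Matveev and A.~Romashchenko, Structural properties of
entropic vectors and stability of the Ingleton inequality,
arXiv:2512.02767.

\end{thebibliography}

\appendix

\section{Discussion of the relation to earlier work}\label{app:earlier}

Taken together, Lemmas~\ref{lem:finner} and~\ref{lem:chain} reprove
one of the five-variable sequences of
Mat\'u\v{s}~\cite[Theorem~2]{Matus}, quoted as~(iii)
in~\cite[Section~III-B]{KR}. The choices $W=V$ and $W=U$ give the two
four-variable sequences that~\cite{WC} takes as its starting point.
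Each resampling step is an instance of the copy lemma~\cite{ZY,DFZ},
and our chain is best regarded as Mat\'u\v{s}'s recursive pasting of
copies written out as one process. We claim neither the inequality nor
the idea of iterating copies as new.

The saving is in what has to be verified. The inductive method carries
several five-variable inequalities along together. In the recent
account in~\cite[Claims~41 and~42]{CsirmazRegion}, which treats two
closely related sequences, it involves non-Shannon base cases, a
substitution of joint variables into the induction hypothesis, and
further auxiliary Shannon inequalities. The iteration rules
of~\cite{DFZ} recover Mat\'u\v{s}'s first sequence but not his second.
Here the symmetry of~\eqref{eq:finner} lets one inequality serve for
all steps and for both sequences, and the only other estimate is the
bound on $m_{k+1}-m_k$. The statements of Lemma~\ref{lem:elim} appear
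in Appendix~B of~\cite{WC} as outputs of a variable elimination, which
our proof replaces.

The inequality~\eqref{eq:finner} also has precedents. For the triangle
it is the mutual information form of Finner's inequality
(see~\cite[Appendix~C]{Renou}), and the calculation in
Lemma~\ref{lem:finner} is a variant of the one behind the
five-variable inequality of Makarychev et al.~\cite{MMRV}. Wang and
Gohari~\cite{WG} relate the latter inequality to hypercontractivity of
a pair of variables, and Cheng et al.~\cite{Cheng} derive it from
convexity. It is the case $s=1$ of the sequence above. A telescoping
sum over accumulated copies is used by Csirmaz~\cite{CsirmazStab},
following Matveev and Romashchenko~\cite{MR}, to obtain stability
estimates for the Ingleton inequality.

\section{Proof of Proposition~\ref{prop:poly}}\label{app:poly}

We follow the scheme of~\cite{KR}, in which a conditional inequality
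that has no unconditional linear extension is used to rule out
polyhedrality. The example is in the spirit of the binary max--min
distributions used for the four-variable entropy cone
(see~\cite{CsirmazRS}).

Regard $t$, $d_Z$ and $I(X\co Z)$ as linear functions of the entropy
vector. By continuity, $d_Z\geq0$ and~\eqref{eq:G1} hold on all of
$\coneC$. Suppose that this cone is generated by finitely many
vectors. If a generator has $d_Z=0$, then letting $s\to\infty$
in~\eqref{eq:G1} shows that it has $t\leq0$. Hence there is a constant
$\lambda$ such that
\begin{equation}\label{eq:lambda}
t\leq\lambda\,d_Z
\end{equation}
holds for every generator, and so on the whole cone.

Now let $A$, $B$ and $C$ be independent bits, each equal to $1$ with
probability $\epsilon$, and let
\[
X=\operatorname{OR}(B,C),\qquad Y=\operatorname{AND}(A,C),\qquad
Z=\operatorname{OR}(A,B).
\]
Write $L=\epsilon^2\log_2(1/\epsilon)$, and recall that the binary
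entropy satisfies $h(u)=u\log_2(1/u)+O(u)$. Then
$H(Y)=h(\epsilon^2)=2L+O(\epsilon^2)$. Let $S$ be any of $X$, $Z$ and
$XZ$. We have $Y=0$ unless all bits of $S$ equal $1$, and the latter
event has a probability $\pi\in[\epsilon,2\epsilon]$. Hence
\[
H(Y|S)=\pi\,h(\epsilon^2/\pi)=L+O(\epsilon^2).
\]
It follows that
\begin{align*}
t&=H(Y)-H(Y|X)-H(Y|Z)+H(Y|XZ)=L+O(\epsilon^2),\\
d_Z&=H(Y|X)+H(Y|Z)-2H(Y|XZ)=O(\epsilon^2).
\end{align*}
This contradicts~\eqref{eq:lambda} as $\epsilon\to0$. Thus $\coneC$ is
not polyhedral, and so it differs from the polyhedral cone $\shanC$.
\qed

\begin{remark}
In the same example $\delta_Y=H(Y|X)+H(Y|Z)-H(Y)=O(\epsilon^2)$, so
$t>\delta_Y$ for small $\epsilon$. After relabelling, this shows
that~\eqref{eq:G2} and~\eqref{eq:G3} fail for $s=0$. The range
$s\geq1$ in Proposition~\ref{prop:main} is therefore the correct
reading of $s\in\mathbb N$ in~\cite{WC}.
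\end{remark}

\section{Proof of Proposition~\ref{prop:quantum}}\label{app:quantum}

By coarse-graining, it suffices to consider finite alphabets. We use
Theorem~2 of~\cite{Renou} with all weights equal to $1/2$: if
$P=P_{XYZ}$ is compatible with $C_3^{\rm Q}$ and $f_X$, $f_Y$, $f_Z$
are non-negative functions of $X$, $Y$, $Z$ respectively, then
\[
\mathbb E_P[f_Xf_Yf_Z]\leq
\big(\mathbb E_P[f_X^2]\,\mathbb E_P[f_Y^2]\,\mathbb E_P[f_Z^2]\big)^{1/2}.
\]
The passage to mutual information is standard. Given $W$ and one of
its values $w$, let $Q=P_{XYZ|W=w}$ and $f_S=\sqrt{Q_S/P_S}$ for
$S\in\{X,Y,Z\}$, so that $\mathbb E_P[f_S^2]=1$. With $D$ denoting
relative entropy, Jensen's inequality gives
\[
\frac12\sum_{S}D(Q_S\|P_S)-D(Q\|P)
=\mathbb E_Q\Big[\log_2\frac{f_Xf_Yf_Z\,P}{Q}\Big]
\leq\log_2\mathbb E_P[f_Xf_Yf_Z]\leq0.
\]
Averaging over $w$ shows that $(X,Y,Z)$ has defect at most $0$.
Lemma~\ref{lem:chain} with $W=V=Z$ then gives~\eqref{eq:G1}, which
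is~\eqref{eq:F1}. The permuted inequalities follow by symmetry, and
all of them extend to the closure by continuity.

Finally, $\coneQ$ contains the classical entropy vectors and obeys
both $d_Z\geq0$ and~\eqref{eq:G1}. These are the only properties used
in Appendix~\ref{app:poly}, so $\coneQ$ is not a polyhedral cone. \qed

\end{document}
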